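\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{algorithmic}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\defeq}{\triangleq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{End-to-End Reliability in Stochastic Network Optimization with Doubly Logarithmic Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The floating-queue algorithm runs a stochastic network with finite buffers by filling scheduled transmissions with real or fake packets. Its reliability guarantee is per hop. This paper asks whether losses must accumulate from hop to hop. It determines how buffers have to grow with the number $N$ of queues if a fraction $1-\epsilon$ of the traffic is to be delivered at optimal cost. The floating-queue algorithm can need buffers of size $\Omega(\epsilon^{-1}\log N)$. For networks with bounded degree and bounded transmission rates, the best possible worst-case size is shown to be $\Theta(\epsilon^{-1}\log\log N)$. A \emph{credit algorithm} attains this size on every topology, under any correlation between links, and drops nothing inside the network. The lower bound holds even when the future is known. When links transmit one at a time, as in a Jackson network, the dependence on $N$ disappears. For every odd buffer size $B$, a local rule with a product-form steady state then delivers exactly the fraction $(B+2)/(B+11)$ of the traffic, whatever the size and degree of the network.
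\end{abstract}

\section{Introduction}
In stochastic network optimization, a controller sees a random network state in each slot and picks an action that incurs a cost and moves packets between queues \cite{Neely:SNO}. The aim is the least average cost that keeps the queues stable. The usual solutions assume that buffers are infinite.

Supittayapornpong and Neely \cite{Sucha:FQ} remove this assumption with \emph{floating queues}, building on \cite{Longbo:Lagrange} and \cite{Scott:LIFO}. Transmissions are scheduled as if buffers were infinite. Each queue stores at most $B$ real packets and sends fake packets when it has no real ones. If the dual function has a unique sharp maximum, the drop rate at each queue decays exponentially in $B$. The constants in this bound depend on the network, and the total drop rate is bounded by summing over the $N$ queues. The end-to-end reliability of a large network is therefore left undetermined.

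The construction also contains an unused freedom. The schedule does not depend on which transmitted packets are real. The floating-queue algorithm sends a real packet whenever it can, even toward a full buffer, although a fake packet would serve the schedule equally well. \emph{If real packets are assigned to scheduled transmissions in the best way, must losses still accumulate as the network grows?}

Prior works give partial answers. The finite-buffer algorithms of \cite{Giaccone} and \cite{Long:FiniteBuffer} apply to general topologies, but their sufficient buffer sizes grow linearly with the route length or the number of nodes. The throughput of a line that drops packets is known to decay with its length \cite{Momcilovic}. Size-independent buffers are known for special structures, including tandem queues with blocking \cite{Martin} and certain fork-join networks \cite{Xia}. They also preserve the order of the throughput in random wireless networks \cite{Jelenkovic} and of the schedule length over deterministic links \cite{LMR}. These results do not give a fraction $1-\epsilon$ of the traffic on an arbitrary topology with random, correlated links. Classical product forms for finite buffers need reversible routing \cite{Kelly} or special protocols such as rerouting around full queues (see \cite{Daduna}).

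This paper answers the question up to constant factors. With bounded degree and bounded transmission rates, the worst-case number of lost packets per delivered packet under the best rule is
\begin{equation*}
\Theta\left(\frac{\log\log N}{B}\right).
\end{equation*}
If links have a relative spare capacity $\eta\ge0$, the worst-case buffer size needed to lose at most a fraction $\epsilon_0$ is
\begin{equation*}
\Theta\left(\frac{\log\log N+\log(1+\eta/\epsilon_0)}{\eta+\epsilon_0}\right).
\end{equation*}
The floating-queue algorithm can need $\log N$ in place of $\log\log N$. The reason for the gap is that unavoidable losses add up over the different \emph{time scales} on a route, regardless of how many hops share each scale. An average route has only $O(\log N)$ scales. For networks in which one link transmits at a time, a second algorithm loses exactly $9/(B+2)$ packets per delivered packet, with no restriction on degree. None of these results assumes anything about the dual function.

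Section \ref{sec:model} gives the model, and Section \ref{sec:floating} proves the lower bound for floating queues. The credit algorithm is defined in Section \ref{sec:credit} and analyzed in Section \ref{sec:performance}. Section \ref{sec:tree} shows that it is order optimal. Section \ref{sec:async} treats asynchronous networks, and Section \ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

\subsection{Network and Schedule}
The network is that of \cite{Sucha:FQ}. Its queues form the set $\set{N}=\{1,\dotsc,N\}$, and index $0$ stands for the outside. Let $\set{E}$ be the set of directed links. A link $(0,n)$ is an \emph{entry}, and a link $(n,0)$ is an \emph{exit}. Each queue is incident to at most $\Delta$ links, so $|\set{E}|\le N\Delta$.

The network state takes finitely many values and is i.i.d.\ over slots $t\in\{0,1,\dotsc\}$ with distribution $\pi$. Each state allows finitely many actions. The state and action determine a cost $f(t)$ and a nonnegative integer number $\mu_e(t)$ of transmissions on each link $e$. On an entry, $\mu_e(t)$ counts exogenous packets. In one slot, at most $\delta\ge1$ transmissions enter a queue and at most $\delta$ leave it.

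A \emph{schedule} is a stationary randomized algorithm: it draws each action from a distribution that depends only on the current state. The vectors $(\mu_e(t))_{e\in\set{E}}$ are then i.i.d.\ over slots. Their components may be arbitrarily dependent. Let $r_e\defeq\expect{\mu_e(t)}$. A schedule is \emph{feasible} if
\begin{equation}
\label{eq:feasible}
\sum_i r_{in}\le\sum_j r_{nj}\qquad\text{for all } n\in\set{N}.
\end{equation}
The \emph{Slater condition} says that some schedule makes all these inequalities strict.

Let $f^{(\text{opt})}$ be the infimum of the time-average cost over policies that stabilize the network with infinite buffers. If such a policy exists, then some feasible schedule has mean cost at most $f^{(\text{opt})}$ \cite[Ch.~4]{Neely:SNO}. It is found by a linear program. A feasible schedule is fixed from now on, and its offered traffic $\lambda\defeq\sum_n r_{0n}$ is assumed positive. Theorem \ref{thm:unknown} treats unknown $\pi$.

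\subsection{Forwarding Rule and Reliability}
A \emph{forwarding rule} decides how many of the $\mu_e(t)$ transmissions carry real packets. The others are fake. A queue can send only real packets that it holds at the start of the slot, and it holds at most $B\ge1$ real packets between slots. The rule may refuse exogenous packets and may drop packets. Both count as losses.

Let $\lambda^r$ be the limit inferior, as $T\to\infty$, of the expected number of real packets sent over exits in $T$ slots, divided by $T$. The \emph{loss fraction} and the \emph{loss ratio} are
\begin{equation*}
\epsilon\defeq1-\frac{\lambda^r}{\lambda},\qquad R\defeq\frac{\epsilon}{1-\epsilon}.
\end{equation*}
Thus $R$ is the number of lost packets per delivered packet. A rule is \emph{causal} if it does not use future states or actions.

\subsection{Flow and Slack}
A \emph{path} is a directed sequence of links that starts with an entry, ends with an exit, and visits no queue twice.

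\begin{lemma}
\label{lem:flow}
There are at most $|\set{E}|$ paths $p$, with rates $w_p>0$, such that $\phi_e\defeq\sum_{p\ni e}w_p$ equals $r_e$ on every entry and is at most $r_e$ on every other link.
\end{lemma}
\begin{IEEEproof}
Split the outside into a source and a sink, and give link $e$ capacity $r_e$. For $\set{A}\subseteq\set{N}$, sum \eqref{eq:feasible} over $\set{A}$. This shows that the links leaving $\set{A}$ have at least as much capacity as the entries into $\set{A}$. Hence every cut has capacity at least $\lambda$, and a maximum flow saturates all entries. Decompose it into at most $|\set{E}|$ paths and cycles, and discard the cycles.
\end{IEEEproof}

The schedule has \emph{slack} $\eta\ge0$ if these paths can be chosen so that $(1+\eta)\phi_e\le r_e$ on every link other than an entry. Every feasible schedule has slack $0$. Note that $\sum_pw_p=\lambda$.

\section{Floating-Queue Algorithm on a Line}
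\label{sec:floating}
Both lower bounds of this paper use a standard change-of-measure estimate.

\begin{lemma}
\label{lem:tail}
Let $X$ be binomial with success probability at most $1/2$ and mean at most $m>0$. For every integer $u\in[0,m]$,
\begin{equation}
\label{eq:tail}
\prob{X\le u}\ge\tfrac14e^{-4(m-u)^2/m}.
\end{equation}
In particular, let $0<a\le1$ and $\ell=\lceil3B/a\rceil$. Then $\ell\le4B/a$, and $\expect{X}\le(1+a)\ell$ implies
\begin{equation}
\label{eq:tail2}
\prob{X\le\ell-3B}\ge\tfrac14e^{-64aB}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
A binomial variable is at most the ceiling of its mean with probability at least $1/2$ \cite{Kaas}. Let $X$ have parameters $(L,p)$. If $Lp\le u$, this fact proves \eqref{eq:tail}. Otherwise it shows that $\{X\le u\}$ has probability at least $1/2$ under the parameters $(L,u/L)$. The relative entropy of that law with respect to the original one is at most
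\begin{equation*}
\frac{L(p-u/L)^2}{p(1-p)}\le\frac{2(Lp-u)^2}{Lp}\le\frac{2(m-u)^2}{m}.
\end{equation*}
By data processing, it is at least $-\frac12\ln\prob{X\le u}-\ln2$. This proves \eqref{eq:tail}. For \eqref{eq:tail2}, take $m=(1+a)\ell$ and $u=\ell-3B$. Then $m-u\le2a\ell$, so $4(m-u)^2/m\le16a^2\ell\le64aB$.
\end{IEEEproof}

Consider a line of $N$ queues. In each slot, one packet arrives at queue $1$ with probability $1/4$. The link leaving queue $n$ makes one transmission with probability $c_n/4$. All these events are independent, and
\begin{equation*}
1\le c_1\le\dotsb\le c_N\le1+a,\qquad0<a\le1.
\end{equation*}
There is one action per state, and the cost is zero. The schedule is feasible and has slack $c_1-1$. If $1<c_1<\dotsb<c_N$, the Slater condition holds and the dual function is linear with a unique sharp maximum at the origin. The assumptions of \cite{Sucha:FQ} are then met.

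Under the floating-queue algorithm, a transmission carries a real packet whenever the sender holds one. Real arrivals that do not fit are dropped.

\begin{theorem}
\label{thm:floating}
On this line, the floating-queue algorithm has
\begin{equation*}
\epsilon\ge\frac{a}{16}\min\left[1,Ne^{-64aB}\right].
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Assume $\epsilon\le a/4$, since otherwise the claim holds. Let $\ell=\lceil3B/a\rceil$, so that $\epsilon\ell\le B$. Divide time into blocks of $4\ell$ slots. Fix a queue $n$ and a block. Let $A$ count the real arrivals to the queue in the block, and let $X$ count its outgoing transmissions. At least $A-X-B$ packets are dropped. The variable $A$ depends only on upstream links and is independent of $X$. The expected number of drops is therefore at least
\begin{equation*}
\prob{X\le\ell-3B}\left(\expect{A}-\ell+2B\right).
\end{equation*}
Every delivered packet passes through queue $n$, so the long-run average of $\expect{A}$ over blocks is at least $(1-\epsilon)\ell\ge\ell-B$. By \eqref{eq:tail2}, each queue drops at least $\frac B4e^{-64aB}$ packets per block on average. All queues together drop at most $\epsilon\ell\le4\epsilon B/a$ per block. Comparing these amounts proves the theorem.
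\end{IEEEproof}

With $a=\min[1,(\ln N)/(64B)]$ and $N\ge2$, the theorem gives $\epsilon\ge a/16$. A small loss fraction $\epsilon$ thus requires $B=\Omega(\epsilon^{-1}\log N)$ in the worst case.

\section{Credit Algorithm}
\label{sec:credit}
The credit algorithm keeps the schedule but sends fake packets when a link is too far ahead of its neighbors. It applies credit-based flow control \cite{Kung} to a fluid on each path, and then rounds the total fluid on each link.

\subsection{Path Counters}
Suppose the schedule has slack $\eta$, and fix the corresponding paths. Links with $\phi_e=0$ carry only fake packets. For every other link, define
\begin{equation*}
\sigma_e\defeq\frac{\delta}{\phi_e},\qquad
Y_e(t)\defeq\begin{cases}\mu_e(t)/r_e,& e\text{ an entry},\\(1+\eta)\mu_e(t)/r_e,&\text{otherwise}.\end{cases}
\end{equation*}
The mean of $Y_e(t)$ is $1$ on entries and $1+\eta$ elsewhere. Also,
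\begin{equation}
\label{eq:Y}
\phi_eY_e(t)\le\mu_e(t),\qquad0\le Y_e(t)\le\sigma_e.
\end{equation}
Assume that $B$ is even and $B\ge8\delta\Delta$, and let
\begin{equation*}
b\defeq\frac{B}{2\delta\Delta}-3\ge\frac{B}{8\delta\Delta}\ge1.
\end{equation*}

Number the links of a path $p$ by $h=0,\dotsc,H$, starting at its entry, and write $Y_h$ and $\sigma_h$ accordingly. The path has counters $D_h^p(t)$, with $D_h^p(0)=0$ and
\begin{multline}
\label{eq:D}
D_h^p(t+1)=\min\Bigl[D_h^p(t)+Y_h(t),\\
\min_{k=h\pm1}\bigl\{D_k^p(t)+(b+1)(\sigma_h+\sigma_k)\bigr\}\Bigr],
\end{multline}
where $k$ is restricted to $\{0,\dotsc,H\}$. An update needs only counters of adjacent links.

\subsection{Packet Dynamics}
Let $D_e^p$ be the counter of path $p$ at link $e$, and define $F_e(t)\defeq\sum_{p\ni e}w_pD_e^p(t)$. In slot $t$, link $e$ moves
\begin{equation}
\label{eq:move}
\lfloor F_e(t+1)\rfloor-\lfloor F_e(t)\rfloor
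\end{equation}
packets in FIFO order. On an entry, this is the number of exogenous packets admitted. Every buffer starts with $B/2$ \emph{placeholders}. These are fake packets that are stored and moved like real ones, but are never counted as delivered. Figure \ref{alg:credit} lists the steps.

\begin{figure}
\noindent\fbox{\begin{minipage}{0.95\columnwidth}
\begin{algorithmic}
\STATE Set all counters to $0$.
\STATE Put $B/2$ placeholders in every buffer.
\FOR{$t=0,1,2,\dotsc$}
\STATE Observe the state and draw the scheduled action.
\STATE Update the counters of every path by \eqref{eq:D}.
\STATE On every link, move the number of packets in \eqref{eq:move}.
\STATE Refuse the remaining exogenous packets.
\STATE Make the remaining transmissions fake.
\ENDFOR
\end{algorithmic}
\end{minipage}}
\caption{The credit algorithm}
\label{alg:credit}
\end{figure}

\begin{lemma}
\label{lem:valid}
The number \eqref{eq:move} lies between $0$ and $\mu_e(t)$. At the start of every slot, each buffer holds between $\delta$ and $B-\delta$ packets, including placeholders.
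\end{lemma}
\begin{IEEEproof}
Suppose that, at time $t$, all adjacent $h,k$ satisfy
\begin{equation}
\label{eq:gap}
D_h^p(t)-D_k^p(t)\le(b+1)(\sigma_h+\sigma_k).
\end{equation}
This is true at $t=0$. Every term of the minimum in \eqref{eq:D} is then at least $D_h^p(t)$, so $0\le D_h^p(t+1)-D_h^p(t)\le Y_h(t)$. Since $D_k^p$ does not decrease, \eqref{eq:D} gives \eqref{eq:gap} at time $t+1$. Both properties therefore always hold.

By \eqref{eq:Y}, $0\le F_e(t+1)-F_e(t)\le\mu_e(t)$. The first claim follows because $\mu_e(t)$ is an integer.

Buffer $n$ holds $B/2+\sum_i\lfloor F_{in}(t)\rfloor-\sum_j\lfloor F_{nj}(t)\rfloor$ packets. Each path through $n$ uses one link into $n$ and one link out of $n$. By \eqref{eq:gap},
\begin{equation*}
\Bigl|\sum_iF_{in}(t)-\sum_jF_{nj}(t)\Bigr|\le(b+1)\sum_{e\text{ at }n}\phi_e\sigma_e\le(b+1)\delta\Delta.
\end{equation*}
Rounding adds an error of at most $\Delta$. The content thus differs from $B/2$ by at most $(b+2)\delta\Delta=B/2-\delta\Delta$.
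\end{IEEEproof}

Lemma \ref{lem:valid} shows that the algorithm is a causal forwarding rule that never drops an admitted packet. At most $NB$ admitted packets are undelivered, and there are at most $N$ entries. The number $G(T)$ of real packets delivered in $T$ slots therefore satisfies
\begin{equation}
\label{eq:G}
0\le\sum_pw_pD_0^p(T)-G(T)\le N(B+1).
\end{equation}

\section{Performance Analysis}
\label{sec:performance}
By \eqref{eq:G}, it suffices to bound the entry counter of each path from below. This counter is first compared with the cost of a walk along the path. The cost is then split according to the size of $\sigma_h$, and each part is controlled by a Lyapunov function. A path $p$ is fixed until Section \ref{sec:results}, and its superscript is omitted.

\subsection{Sample Path Analysis}
A \emph{walk} is a sequence $i(0),\dotsc,i(T)$ in $\{0,\dotsc,H\}$ with $|i(t+1)-i(t)|\le1$. Let $C_h$ be the number of its moves into or out of position $h$. The next lemma is the usual path expansion of a min-plus recursion \cite{Baccelli,Martin}.

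\begin{lemma}
\label{lem:walk}
On every sample path, some walk satisfies
\begin{equation*}
D_0(T)\ge\sum_{t=0}^{T-1}Y_{i(t)}(t)+b\sum_{h=0}^H\sigma_hC_h.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Set $i(T)=0$. Given $i(t+1)=h$, let $i(t)$ be the position whose counter attains the minimum in \eqref{eq:D}. If $i(t)=h$, then $D_{i(t+1)}(t+1)-D_{i(t)}(t)=Y_h(t)$. If $i(t)=k\ne h$, this difference equals $(b+1)(\sigma_h+\sigma_k)$, which is at least $Y_k(t)+b(\sigma_h+\sigma_k)$ by \eqref{eq:Y}. Sum over $t$.
\end{IEEEproof}

\subsection{One Scale}
The following lemma bounds what can be gained, with hindsight, by moving among sites on a line. The growth rate does not depend on the number of sites.

\begin{lemma}
\label{lem:one}
Let $(\xi_1(t),\dotsc,\xi_m(t))$ be bounded random vectors that are i.i.d.\ over $t$. Let $\theta,\beta,\gamma>0$ satisfy $\chi\defeq e^{-\theta\beta}\le1/4$ and, for every $j$,
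\begin{equation*}
\expect{\xi_j(t)}\ge-\gamma,\qquad\mathbb{E}\bigl[e^{2\theta\xi_j(t)}\bigr]\le1.
\end{equation*}
Let $W(T)$ be the maximum of
\begin{equation*}
\sum_{t=0}^{T-1}\xi_{j(t)}(t)-\beta\sum_{t=0}^{T-2}|j(t+1)-j(t)|
\end{equation*}
over all sequences $j(t)$ in $\{1,\dotsc,m\}$. Then
\begin{equation*}
\expect{W(T)}\le4\gamma\chi T+\frac{\ln(2m)}{2\theta}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Define $z_j(0)=1$ and
\begin{equation*}
y_j(t)=z_j(t)e^{\theta\xi_j(t)},\qquad z_j(t+1)=\max_k\chi^{|j-k|}y_k(t).
\end{equation*}
Unrolling this recursion gives $\max_jz_j(T)=e^{\theta W(T)}$. For nonnegative vectors $z$, define the Lyapunov function
\begin{equation*}
\Phi(z)\defeq\sum_{j=1}^mz_j^2-2\chi\sum_{j=1}^{m-1}z_jz_{j+1}.
\end{equation*}
Since $\sum_jz_jz_{j+1}\le\norm{z}^2$ and $\chi\le1/4$, it satisfies $\Phi(z)\le\norm{z}^2\le2\Phi(z)$. The update is examined in two steps.

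1) Condition on $z(t)=z$. Then $\mathbb{E}[y_j(t)^2]\le z_j^2$. The inequality $e^x\ge1+x$ gives $\expect{y_j(t)y_{j+1}(t)}\ge(1-2\theta\gamma)z_jz_{j+1}$, whatever the dependence between sites. Hence
\begin{equation*}
\expect{\Phi(y(t))}\le\Phi(z)+4\chi\theta\gamma\norm{z}^2\le(1+8\chi\theta\gamma)\Phi(z).
\end{equation*}

2) The vector $z(t+1)$ is obtained from $y=y(t)$ by two sweeps. The first replaces $y_j$ by $\max[y_j,\chi y_{j-1}]$ for $j=2,\dotsc,m$. The second replaces $y_j$ by $\max[y_j,\chi y_{j+1}]$ for $j=m-1,\dotsc,1$. While a coordinate is being raised, it is at most $\chi$ times a neighbor. With $y_0=y_{m+1}=0$, this gives
\begin{equation*}
\partial\Phi/\partial y_j=2(y_j-\chi y_{j-1}-\chi y_{j+1})\le0
\end{equation*}
throughout the raise. Thus $\Phi(z(t+1))\le\Phi(y(t))$.

The two steps give $\expect{\Phi(z(T))}\le me^{8\chi\theta\gamma T}$. Since $e^{2\theta W(T)}\le2\Phi(z(T))$, Jensen's inequality completes the proof.
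\end{IEEEproof}

\subsection{Several Scales}
The \emph{scale} of link $e$ is $\lceil\log_2\sigma_e\rceil$. Let $\Lambda_p$ be the number of distinct scales on path $p$. They may occur in any order along the path. For a set $\set{H}$ of positions and a number $\rho$, define
\begin{equation*}
\Gamma(\set{H},\rho)\defeq\max_{\text{walks}}\sum_{h\in\set{H}}\Bigl[\sum_{t<T:\,i(t)=h}\bigl(\rho-Y_h(t)\bigr)-b\sigma_hC_h\Bigr].
\end{equation*}

\begin{lemma}
\label{lem:many}
Suppose $\expect{Y_h(t)}=\nu$ for all $h\in\set{H}$. Let $\rho>0$ and $6/b\le\psi\le\nu/\rho-1$. Then
\begin{equation*}
\expect{\Gamma(\set{H},\rho)}\le4\Lambda_p(\nu-\rho)e^{-\psi b/4}T+c_\ast/w_p,
\end{equation*}
where $c_\ast\defeq\delta b(N+1)\ln(4N+6)$.
\end{lemma}
\begin{IEEEproof}
Let $\set{H}_s$ contain the positions in $\set{H}$ of scale $s$. Maximizing each part separately gives $\Gamma(\set{H},\rho)\le\sum_s\Gamma(\set{H}_s,\rho)$.

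Fix a nonempty $\set{H}_s=\{h_1<\dotsb<h_k\}$. Project the path onto sites $1,\dotsc,2k+1$ as follows. Position $h_j$ goes to site $2j$. Any other position goes to site $2j+1$, where $j$ is the number of elements of $\set{H}_s$ before it. Put $\xi_{2j}(t)=\rho-Y_{h_j}(t)$, and put $\xi=0$ at odd sites.

One move of a walk changes its site by the number of endpoints of that move that belong to $\set{H}_s$. Each such endpoint $h$ is charged $b\sigma_h\ge b2^{s-1}$. Hence $\Gamma(\set{H}_s,\rho)\le W(T)$, with $\beta=b2^{s-1}$.

Take $2\theta=\psi2^{-s}$ and $\gamma=\nu-\rho$. For $h\in\set{H}_s$, we have $0\le Y_h\le2^s$. Convexity gives $e^{-2\theta Y_h}\le1-2^{-s}Y_h(1-e^{-\psi})$, and so
\begin{equation*}
\mathbb{E}\bigl[e^{2\theta(\rho-Y_h)}\bigr]\le\exp\left\{2^{-s}\left[\rho\psi-\nu(1-e^{-\psi})\right]\right\}\le1.
\end{equation*}
The last step uses $1-e^{-\psi}\ge\psi/(1+\psi)$ and $\nu\ge\rho(1+\psi)$. Also $\chi=e^{-\psi b/4}\le1/4$. Lemma \ref{lem:one} now gives
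\begin{equation*}
\expect{\Gamma(\set{H}_s,\rho)}\le4(\nu-\rho)e^{-\psi b/4}T+\frac{2^s}{\psi}\ln(4k+2).
\end{equation*}
Here $2^s\le2\sigma_{h_1}\le2\delta/w_p$, $1/\psi\le b/6$, and $k\le N+1$. Sum over the at most $\Lambda_p\le N+1$ scales.
\end{IEEEproof}

The length of the path appears in Lemma \ref{lem:many} only in a term that does not grow with $T$. What matters in the long run is the average number of scales, $\bar\Lambda\defeq\sum_p(w_p/\lambda)\Lambda_p$.

\begin{lemma}
\label{lem:entropy}
$1\le\bar\Lambda\le\Lambda_{\max}\defeq2+\log_2(N\Delta)$.
\end{lemma}
\begin{IEEEproof}
Every link of $p$ has $w_p\le\phi_e\le\lambda$, so $1\le\Lambda_p\le2+\log_2(\lambda/w_p)$. The average of $\log_2(\lambda/w_p)$ is the entropy of a distribution on at most $N\Delta$ paths.
\end{IEEEproof}

\subsection{Performance of Credit Algorithm}
\label{sec:results}

\subsubsection{End-to-End Loss}
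The first bound below needs no slack. The second shows that slack makes the loss exponentially small.

\begin{theorem}
\label{thm:credit}
For every feasible schedule, the credit algorithm run with $\eta=0$ achieves
\begin{equation}
\label{eq:R}
R\le\frac{19\ln(24\bar\Lambda)}{b}.
\end{equation}
If the schedule has slack $\eta\in(0,1]$ and $\eta b\ge18$, the algorithm run with this $\eta$ achieves
\begin{equation}
\label{eq:exp}
\epsilon\le4\bar\Lambda\eta\,e^{-\eta b/12}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For \eqref{eq:R}, take $\psi=(8/b)\ln(24\bar\Lambda)$ and $\rho=1/(1+\psi)$. Lemma \ref{lem:walk} gives $\rho T-D_0^p(T)\le\Gamma(\{0,\dotsc,H\},\rho)$. Apply Lemma \ref{lem:many} with $\nu=1$, noting that $1-\rho=\psi\rho$. Multiply by $w_p$, sum over paths, and use \eqref{eq:G}. The result is
\begin{equation}
\label{eq:finite}
\expect{G(T)}\ge\frac{1-x}{1+\psi}\lambda T-c_\ast N\Delta-N(B+1),
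\end{equation}
where $x\defeq4\bar\Lambda\psi e^{-\psi b/4}=\frac16\psi e^{-\psi b/8}$. Clearly $x\le\psi/6$. Also $x\le1/2$, because $\psi e^{-\psi b/8}\le8/(eb)\le3$. Therefore
\begin{equation*}
R\le\frac{\psi+x}{1-x}\le\frac73\psi\le\frac{19\ln(24\bar\Lambda)}{b}.
\end{equation*}

For \eqref{eq:exp}, take $\nu=1+\eta$, $\rho=1+\eta/2$, and $\psi=\eta/3$. These satisfy $6/b\le\psi\le\nu/\rho-1$. Write $Y_0-Y_h=(\rho-Y_h)+(Y_0-\rho)$ for $h\ge1$. Lemma \ref{lem:walk} gives
\begin{multline*}
\sum_{t<T}Y_0(t)-D_0^p(T)\le\Gamma(\{1,\dotsc,H\},\rho)\\
+\max_{\text{walks}}\Bigl[\sum_{t<T:\,i(t)\ne0}\bigl(Y_0(t)-\rho\bigr)-b\sigma_0C_0\Bigr].
\end{multline*}
By Lemma \ref{lem:many}, the first term has mean at most $2\Lambda_p\eta e^{-\eta b/12}T$ plus a constant.

For the second term, use Lemma \ref{lem:one} with two sites, $\xi_1=0$ and $\xi_2=Y_0-\rho$. Take $\beta=b\sigma_0$, $\gamma=\eta/2$, and $2\theta=\psi/\sigma_0$. Convexity gives
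\begin{equation*}
\mathbb{E}\bigl[e^{2\theta\xi_2}\bigr]\le\exp\left\{(e^\psi-1-\rho\psi)/\sigma_0\right\}\le1,
\end{equation*}
since $e^\psi-1\le\psi(1+\psi)\le\rho\psi$. Here $\chi=e^{-\eta b/6}\le1/4$, so the second term has mean at most $2\eta e^{-\eta b/6}T$ plus a constant.

Finally, $\expect{Y_0(t)}=1$. Averaging over paths with weights $w_p/\lambda$ and using \eqref{eq:G} proves \eqref{eq:exp}.
\end{IEEEproof}

A line has $\bar\Lambda=1$. On the network of Theorem \ref{thm:floating}, the credit algorithm thus has $R=O(1/B)$ for every $N$. The same holds, for fixed $\delta$ and $\Delta$, whenever the positive flows $\phi_e$ lie within a constant factor of one another. If the queues of different commodities are not joined by links, the theorem applies to each commodity separately.

\subsubsection{Delay and Objective Cost}
By Little's law, the average delay at a queue is at most $B$ divided by the rate of real packets through it, as in \cite{Sucha:FQ}. Forwarding does not alter the actions, so an optimal schedule keeps its cost of at most $f^{(\text{opt})}$. If each lost packet adds a penalty of at most $\kappa$, the average cost is at most $f^{(\text{opt})}+\kappa\lambda\epsilon$.

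\subsubsection{Unknown Statistics}
The schedule and its paths can be learned without changing the long-run guarantee.

\begin{theorem}
\label{thm:unknown}
Assume the Slater condition, and let $\bar R=19\ln(24\Lambda_{\max})/b$. There is a causal algorithm that does not know $\pi$, has time-average cost at most $f^{(\text{opt})}$, and satisfies
\begin{equation*}
\sum_{t<T}\sum_n\expect{\mu_{0n}(t)}\le(1+\bar R)\,\expect{G(T)}+o(T).
\end{equation*}
\end{theorem}
\begin{IEEEproof}
Let epoch $j$ last $j$ slots. At its start, discard all stored packets and compute the empirical distribution $\hat\pi$ of past states (arbitrary for $j=1$). Choose a least-cost schedule that is feasible for $\hat\pi$, and restart the credit algorithm with $\eta=0$ and the rates given by $\hat\pi$. If no such schedule exists, act arbitrarily and admit nothing.

Condition on the past, and let $d$ be the total variation distance between $\hat\pi$ and $\pi$. Constants below depend on the network and $B$, but not on the epoch. For small $d$, mixing an optimal schedule with an $O(d)$ share of a Slater schedule gives a schedule feasible for $\hat\pi$. The true mean cost per slot is therefore at most $f^{(\text{opt})}+O(d)$. This bound is trivial when $d$ is not small.

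If the states in the epoch had law $\hat\pi$, then \eqref{eq:finite} would give the claimed inequality for that epoch with error $O(1)$. Couple such states with the true ones so that they differ in $jd$ slots on average, with equal actions in all other slots. The map \eqref{eq:D} is nonexpansive in the maximum norm. Changing one slot thus changes $w_pD_0^p$ by at most $w_p\max_h\sigma_h\le\delta$. It changes the offered traffic by at most $N\delta$. By \eqref{eq:G}, the true error is $O(1+jd)$. This is again trivial when no feasible schedule exists, since $d$ is then bounded away from zero.

As $j\to\infty$, $\expect{d}\to0$. The first $T$ slots meet $O(\sqrt T)$ epochs, and the last has length $O(\sqrt T)$. Summing over epochs proves both claims.
\end{IEEEproof}

\section{Worst-Case Network}
\label{sec:tree}
This section shows that every scale can cause a loss of its own.

\subsection{Binary Tree}
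Consider a complete binary tree with levels $k=0,\dotsc,K-1$. Level $k$ has $2^k$ queues. A packet arrives at the root with probability $\lambda=1/4$ in each slot. Level $k$ is \emph{on} with probability $c_k2^{-k}/4$, where
\begin{equation*}
1\le c_0\le\dotsb\le c_{K-1}\le1+a,\qquad0<a\le1.
\end{equation*}
When a level is on, a fair coin selects left or right, and each queue of the level makes one transmission to that child. Leaves transmit to the outside. Arrivals, levels, and coins are independent. There is one action per state, and the cost is zero.

This network has $\delta=1$ and $\Delta=3$. Its schedule is feasible and has slack $c_0-1$. The Slater condition holds if $1<c_0<\dotsb<c_{K-1}$.

\begin{lemma}
\label{lem:tree}
On this tree, every forwarding rule, causal or not, has
\begin{equation}
\label{eq:tree1}
\epsilon\ge\frac{a}{32}\min\left[1,Ke^{-64aB}\right].
\end{equation}
If $B\le(\ln K)/130$, it also has $R\ge(\ln K)/(130B)$.
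\end{lemma}
\begin{IEEEproof}
Fix integers $u\ge0$ and $\ell\ge u+2B$. For each $k$, divide time into \emph{$k$-blocks} of $4\ell2^k$ slots. Let $X$ be the number of slots of a $k$-block in which level $k$ is on. It is binomial with mean at most $(1+a)\ell$. Call the block \emph{bad} if $X\le u$. Let $q_0$ be a lower bound on this probability that is valid for all $k$.

Consider a packet that arrives during a bad $k$-block and is eventually delivered. Either it leaves level $k$ during the block, or it is stored in levels $0,\dotsc,k$ when the block ends. There are at most $2^ku+2^{k+1}B$ such packets. This is $\lambda(u+2B)/\ell$ per slot of the block.

Let $T$ be a multiple of the largest block length. Any two blocks are nested or disjoint, so the maximal bad blocks are disjoint. The preceding bound applies to each of them. A given slot belongs to one block of each level, and these blocks are bad independently. The slot is thus outside all bad blocks with probability at most $e^{-Kq_0}$. Such a slot contributes at most its own arrival, which has mean $\lambda$ and is independent of the levels. Counting delivered packets by their arrival slots gives
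\begin{equation}
\label{eq:cover}
\epsilon\ge\left(1-\frac{u+2B}{\ell}\right)\left(1-e^{-Kq_0}\right).
\end{equation}

For \eqref{eq:tree1}, take $\ell=\lceil3B/a\rceil$ and $u=\ell-3B$. The first factor of \eqref{eq:cover} is $B/\ell\ge a/4$. By \eqref{eq:tail2}, we may take $q_0=\frac14e^{-64aB}$. Now use $1-e^{-x/4}\ge\min[1,x]/8$.

For the second claim, take $u=0$ and $\ell=\lfloor(\ln K)/16\rfloor$. Then $\ell\ge(\ln K)/32\ge2B$. By \eqref{eq:tail} with $m=2\ell$, we may take $q_0=1/(4\sqrt K)$. Since $\ln K\ge130$, \eqref{eq:cover} gives
\begin{equation*}
1-\epsilon\le\frac{2B}{\ell}+e^{-\sqrt K/4}\le\frac{65B}{\ln K}\le\frac12.
\end{equation*}
The bound on $R=\epsilon/(1-\epsilon)$ follows.
\end{IEEEproof}

\subsection{Optimal Buffer Size}
Fix $\delta\ge1$ and $\Delta\ge3$. Consider all networks with these bounds and at most $N$ queues, each with a feasible schedule. Let $R^\ast(N,B)$ be the supremum over this class of the infimum of $R$ over forwarding rules. Let $B^\ast(N,\eta,\epsilon_0)$ be the least $B$ for which every member with slack $\eta$ has a rule with $\epsilon\le\epsilon_0$.

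\begin{theorem}
\label{thm:main}
For $N\ge3$ and even $B\ge8\delta\Delta$,
\begin{equation}
\label{eq:Rstar}
R^\ast(N,B)=\Theta\left(\frac{\ln\ln N}{B}\right).
\end{equation}
For $N\ge3$, $0\le\eta\le1/34$, and $0<\epsilon_0\le1/34$,
\begin{equation}
\label{eq:Bstar}
B^\ast(N,\eta,\epsilon_0)=\Theta\left(\frac{\ln\ln N+\ln(1+\eta/\epsilon_0)}{\eta+\epsilon_0}\right).
\end{equation}
The constants depend only on $\delta$ and $\Delta$. Both results hold whether or not causality or the Slater condition is imposed. The floating-queue algorithm needs at least the order \eqref{eq:Bstar} with $\ln N$ in place of $\ln\ln N$.
\end{theorem}
\begin{IEEEproof}
The upper bound in \eqref{eq:Rstar} follows from \eqref{eq:R} and Lemma \ref{lem:entropy}. For \eqref{eq:Bstar}, recall that $B=2\delta\Delta(b+3)$. If $\eta\le\epsilon_0$, then $b\ge19\ln(24\Lambda_{\max})/\epsilon_0$ suffices by \eqref{eq:R}. If $\eta>\epsilon_0$, then $b\ge(12/\eta)\ln(4\Lambda_{\max}\eta/\epsilon_0)$ suffices by \eqref{eq:exp}.

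For the lower bounds, use the tree with $K=\lfloor\log_2(N+1)\rfloor$, so that $\ln K=\Theta(\ln\ln N)$. In each case the $c_k$ are chosen strictly increasing and greater than $1$.

If $B\le(\ln K)/130$, the second claim of Lemma \ref{lem:tree} gives \eqref{eq:Rstar}. Otherwise take $a=(\ln K)/(130B)<1$. Then \eqref{eq:tree1} gives $R\ge\epsilon\ge a/32$.

For \eqref{eq:Bstar}, take $a=\eta+33\epsilon_0\le1$ and $c_0>1+\eta$. Since $a/32>\epsilon_0$, the requirement $\epsilon\le\epsilon_0$ and \eqref{eq:tree1} force
\begin{equation*}
64aB\ge\ln\frac{Ka}{32\epsilon_0}\ge\ln K+\frac1{32}\ln\left(1+\frac{\eta}{\epsilon_0}\right).
\end{equation*}
For the floating-queue algorithm, Theorem \ref{thm:floating} gives the same inequality with $N$ in place of $K$.
\end{IEEEproof}

\section{Asynchronous Networks}
\label{sec:async}
The tree above relies on many links transmitting together. Call a schedule \emph{asynchronous} if $\sum_e\mu_e(t)\le1$ in every slot. This is the uniformized form of a network whose links fire at independent Poisson times, such as an open Jackson network with single-server queues. For these schedules, a different rule removes all dependence on $N$ and $\Delta$.

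The rule makes the real backlogs a \emph{misanthrope process}, in which the probability of a transfer depends on the backlogs at both ends. The product-form conditions for such processes are due to Cocozza-Thivent \cite{Cocozza}; see also \cite{Evans}. Their familiar finite-buffer solution transfers a packet from backlog $x$ to backlog $y$ with probability $x(B-y)/B^2$. In steady state it uses at most a quarter of the transmissions. The contribution here is a solution that uses almost all of them.

\subsection{Product-Form Rule}
Let $B=2M-1$ be odd. Call $x$ \emph{low} if $0\le x<M$ and \emph{high} if $M\le x\le B$. Write $\tau(k)=k(k+1)/2$. For $x\in\{0,\dotsc,B\}$, define
\begin{align*}
d(x)&\defeq1+\min[x,B-x],\\
\omega(x)&\defeq d(x)(d(x)+3)/2,\\
\alpha(x)&\defeq\tau(\min[x+1,B-x]).
\end{align*}
Let $g(x)=-d(x)$ for low $x$ and $g(x)=d(x)$ for high $x$. All four functions are zero at other integers. The pair $(\alpha(x-1),\alpha(x))$ equals $(\tau(d-1),\tau(d))$ for low $x$ and $(\tau(d),\tau(d-1))$ for high $x$, where $d=d(x)$. Hence, for every integer $x$,
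\begin{align}
g(x)&=\alpha(x-1)-\alpha(x),\label{eq:g}\\
\omega(x)&=\tfrac12\left[\alpha(x-1)+\alpha(x)\right]+\tfrac32d(x).\label{eq:omega}
\end{align}
Let $Z\defeq\sum_x\omega(x)$, and define
\begin{align*}
A(x,y)&\defeq g(x)\omega(y)-\omega(x)g(y),\\
J(x,y)&\defeq\sum_{k\ge0}A(x+k,y-k).
\end{align*}

\textbf{Product-Form Rule:} Let $\phi$ be the flow of Lemma \ref{lem:flow}. Suppose link $e$ transmits, its sender holds $x$ real packets, and its receiver holds $y$. The transmission carries a real packet with probability $\phi_e/r_e$ times
\begin{equation}
\label{eq:rule}
\begin{cases}
J(x,y)/[\omega(x)\omega(y)],&e\text{ joins two queues},\\
\alpha(y)/\omega(y),&e\text{ is an entry},\\
\alpha(x-1)/\omega(x),&e\text{ is an exit}.
\end{cases}
\end{equation}
The table \eqref{eq:rule} depends only on $B$. Its last two cases lie in $[0,1]$, because $\tau(d(x))\le\omega(x)$. The next lemma covers the first case.

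\begin{lemma}
\label{lem:J}
If $1\le x\le B$ and $0\le y\le B-1$, then $0<J(x,y)\le\omega(x)\omega(y)$. For all other integer pairs, $J(x,y)=0$. Moreover, $\sum_yJ(x,y)=Z\alpha(x-1)$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

In particular, no real packet is sent from an empty buffer or to a full one. All losses occur at entries.

\subsection{Performance of Product-Form Rule}
Queues that lie on no path of $\phi$ stay empty and are ignored.

\begin{theorem}
\label{thm:product}
For every feasible asynchronous schedule and every odd $B$, the real backlogs under the product-form rule have the unique stationary distribution
\begin{equation*}
\Pi(x_1,\dotsc,x_N)=\prod_n\frac{\omega(x_n)}{Z}.
\end{equation*}
Each backlog has mean $B/2$, and link $e$ carries real packets at rate $\phi_e(B+2)/(B+11)$. Hence
\begin{equation*}
\epsilon=\frac{9}{B+11},\qquad R=\frac{9}{B+2}.
\end{equation*}
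\end{theorem}
\begin{IEEEproof}
Let $v\defeq g/\omega$ on $\{0,\dotsc,B\}$. Fix a backlog vector. For each link $e$ with $\phi_e>0$, compute the probability flow into this vector minus the flow out of it, and divide by $\phi_e\Pi(x_1,\dotsc,x_N)$. For a link $(i,j)$ between queues, the result is
\begin{equation*}
\frac{J(x_i+1,x_j-1)-J(x_i,x_j)}{\omega(x_i)\omega(x_j)}=v(x_j)-v(x_i),
\end{equation*}
because the numerator equals $-A(x_i,x_j)$. This includes the cases $x_i=B$ and $x_j=0$, where the first term vanishes. By \eqref{eq:g}, an entry $(0,j)$ gives $v(x_j)$ and an exit $(i,0)$ gives $-v(x_i)$.

At most one link transmits in a slot, so these contributions add. The total net flow is proportional to
\begin{equation*}
\sum_nv(x_n)\Bigl(\sum_i\phi_{in}-\sum_j\phi_{nj}\Bigr)=0.
\end{equation*}
Thus $\Pi$ is stationary.

From any nonempty state, take a nonempty queue nearest to an exit along links with $\phi_e>0$. With positive probability, one of its packets leaves the network through empty queues while nothing else moves. The empty state is therefore reachable from every state. So $\Pi$ is the only stationary distribution, and it determines all time averages.

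The mean backlog is $B/2$ because $\omega(x)=\omega(B-x)$. By \eqref{eq:rule} and Lemma \ref{lem:J}, every link carries real packets at rate $\phi_e\sum_x\alpha(x)/Z$. Each value $d=1,\dotsc,M$ is taken twice, and $\alpha(x-1)+\alpha(x)=d(x)^2$. Hence
\begin{equation*}
\frac{\sum_x\alpha(x)}{Z}=\frac{\sum_{d=1}^Md^2}{\sum_{d=1}^Md(d+3)}=\frac{2M+1}{2M+10}=\frac{B+2}{B+11}.
\end{equation*}
Summing over exits gives $\epsilon$ and $R$.
\end{IEEEproof}

For comparison, take one queue whose entry and exit have equal rates. Admitting and serving whenever possible is optimal there. The backlog is then uniform on $\{0,\dotsc,B\}$, and $R=1/B$. By Theorem \ref{thm:product}, an asynchronous network of any size can be run with less than nine times the loss ratio of this single queue.

\section{Conclusion}
\label{sec:conclusion}
Losses in a finite-buffer network need not accumulate hop by hop. A better assignment of real and fake packets to scheduled transmissions lowers the worst-case buffer requirement from $\Omega(\epsilon^{-1}\log N)$ to $\Theta(\epsilon^{-1}\log\log N)$ at bounded degree, and to $\Theta(\epsilon^{-1})$ in asynchronous networks.

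These bounds are uniform over networks. For one fixed network with a sharp dual function and a large enough $B$, the exponential bound of \cite{Sucha:FQ} is smaller than \eqref{eq:R}. The algorithms here also use stationary schedules, given or learned, in place of drift-plus-penalty decisions. The optimal dependence on $\Delta$ is not determined. Nor is it settled whether the factor $\log\log N$ is needed when links transmit simultaneously but independently.

\begin{thebibliography}{99}
\bibitem{Neely:SNO} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{Sucha:FQ} S.~Supittayapornpong and M.~J. Neely, ``Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers,'' arXiv:1501.03457, 2015.
\bibitem{Longbo:Lagrange} L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
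\bibitem{Scott:LIFO} S.~Moeller, A.~Sridharan, B.~Krishnamachari, and O.~Gnawali, ``Routing without routes: The backpressure collection protocol,'' in \emph{Proc. IPSN}, 2010.
\bibitem{Giaccone} P.~Giaccone, E.~Leonardi, and D.~Shah, ``Throughput region of finite-buffered networks,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~18, 2007.
\bibitem{Long:FiniteBuffer} L.~B. Le, E.~Modiano, and N.~B. Shroff, ``Optimal control of wireless networks with finite buffers,'' in \emph{Proc. IEEE INFOCOM}, 2010.
\bibitem{Momcilovic} P.~Mom\v{c}ilovi\'c and M.~S. Squillante, ``On throughput in linear wireless networks,'' in \emph{Proc. ACM MobiHoc}, 2008.
\bibitem{Martin} J.~B. Martin, ``Large tandem queueing networks with blocking,'' \emph{Queueing Systems}, vol.~41, 2002.
\bibitem{Xia} C.~H. Xia, Z.~Liu, D.~Towsley, and M.~Lelarge, ``Scalability of fork/join queueing networks with blocking,'' in \emph{Proc. ACM SIGMETRICS}, 2007.
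\bibitem{Jelenkovic} P.~R. Jelenkovi\'c, P.~Mom\v{c}ilovi\'c, and M.~S. Squillante, ``Buffer scalability of wireless networks,'' IBM Research Report RC23781, 2005.
\bibitem{LMR} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao, ``Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps,'' \emph{Combinatorica}, vol.~14, 1994.
\bibitem{Kelly} F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{Daduna} H.~Daduna and R.~Szekli, ``Correlation formulas for Markovian network processes in a random environment,'' arXiv:1503.00153, 2015.
\bibitem{Kaas} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol.~34, 1980.
\bibitem{Kung} H.~T. Kung and R.~Morris, ``Credit-based flow control for ATM networks,'' \emph{IEEE Network}, vol.~9, 1995.
\bibitem{Baccelli} F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}. Wiley, 1992.
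\bibitem{Cocozza} C.~Cocozza-Thivent, ``Processus des misanthropes,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~70, 1985.
\bibitem{Evans} M.~R. Evans and B.~Waclaw, ``Condensation in stochastic mass transport models: Beyond the zero-range process,'' arXiv:1312.5642, 2013.
\end{thebibliography}

\appendix
The proof of Lemma \ref{lem:J} has five steps. The fourth is the main one.

\emph{1) Symmetry and support.} For all integers $x,y$,
\begin{equation}
\label{eq:sym}
J(x,y)=J(y+1,x-1).
\end{equation}
Indeed, for $x\le y+1$ the difference of the two sides is $\sum_{k=0}^{y-x}A(x+k,y-k)$. This is zero because $A$ is antisymmetric. For $x>y+1$, apply the same argument to the pair $(y+1,x-1)$.

By definition, $J(x,y)=0$ if $x>B$ or $y<0$. By \eqref{eq:sym}, it is also zero if $y\ge B$ or $x\le0$.

\emph{2) Row sums.} Equation \eqref{eq:g} gives $\sum_yg(y)=0$ and $\sum_{k\ge0}g(x+k)=\alpha(x-1)$. Summing over all integers $y$ yields
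\begin{equation*}
\sum_yJ(x,y)=Z\sum_{k\ge0}g(x+k)=Z\alpha(x-1).
\end{equation*}

\emph{3) Positivity for $0\le y<x\le B$.} The function $v=g/\omega$ equals $-2/(x+4)$ for low $x$ and $2/(B-x+4)$ for high $x$. It is strictly increasing. Inside the range $\{0,\dotsc,B\}$,
\begin{equation*}
A(x,y)=\omega(x)\omega(y)\left[v(x)-v(y)\right].
\end{equation*}
So the first term of $J(x,y)$ is positive, and the others are nonnegative.

\emph{4) Upper bound for $0\le y<x\le B$.} Substituting \eqref{eq:g} and \eqref{eq:omega} into the definition of $A$ gives, for all integer arguments,
\begin{multline*}
A(x,y)=\alpha(x-1)\alpha(y)-\alpha(x)\alpha(y-1)\\
+\tfrac32\left[g(x)d(y)-d(x)g(y)\right].
\end{multline*}
The first two terms telescope in the sum that defines $J$. For $x>y$, the last term equals $3d(x)d(y)$ if $x$ is high and $y$ is low, and it is zero otherwise. Thus
\begin{equation}
\label{eq:Jform}
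J(x,y)=\alpha(x-1)\alpha(y)+3\sum_{k\in\set{K}}d(x+k)d(y-k),
\end{equation}
where $\set{K}$ contains those $k\ge0$ for which $x+k$ is high and $y-k$ is low.

For positive integers $s,t$, define the symmetric function
\begin{equation*}
U(s,t)\defeq3\sum_{k=0}^{\min[s,t]-1}(s-k)(t-k).
\end{equation*}
For $s\le t$, it equals $s(s+1)(3t-s+1)/2$, and so
\begin{equation}
\label{eq:U}
\frac{st(s+t+4)}{2}-U(s,t)=\frac s2\left[(t-s)^2+t-1\right]\ge0.
\end{equation}

Now let $s=d(x)$ and $t=d(y)$. We claim that the last term of \eqref{eq:Jform} is at most $st(s+t+4)/2$. This is clear if $\set{K}$ is empty. Otherwise let $k$ be its least element, and put $s'=d(x+k)$ and $t'=d(y-k)$. The term then equals $U(s',t')$. There are three cases.
\begin{itemize}
\item If $x$ is high and $y$ is low, then $(s',t')=(s,t)$.
\item If both are low, then $s\ge t$, $s'\le s+k$, and $t'=t-k$.
\item If both are high, then $t\ge s$, $t'\le t+k$, and $s'=s-k$.
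\end{itemize}
In each case $s'+t'\le s+t$ and $s't'\le st$. The claim follows from \eqref{eq:U} applied to $(s',t')$.

Since $\alpha(x-1)\le\tau(s)$ and $\alpha(y)\le\tau(t)$,
\begin{align*}
J(x,y)&\le\tau(s)\tau(t)+\frac{st(s+t+4)}{2}\\
&=\frac{s(s+3)}{2}\cdot\frac{t(t+3)}{2}=\omega(x)\omega(y).
\end{align*}

\emph{5) The case $1\le x\le y\le B-1$.} By \eqref{eq:sym} and the last two steps,
\begin{equation*}
0<J(x,y)\le\omega(y+1)\omega(x-1).
\end{equation*}
The function $d$ is concave on $\{0,\dotsc,B\}$, and $\ln\omega$ is an increasing concave function of $d$. Hence $\omega$ is log-concave, which gives $\omega(y+1)\omega(x-1)\le\omega(x)\omega(y)$. This completes the proof of Lemma \ref{lem:J}.

\end{document}
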